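# Can Gibbs Sampling Beat Message Passing? A Sharp Lower Bound for Generalized Linear Models via Stochastic Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes approximate message passing (AMP) is conjectured to attain the smallest error of any efficient estimator in noisy generalized linear models with Gaussian design. It is known to be optimal among first-order methods that run for a constant number of Lipschitz iterations, but this class does not contain even one sweep of the Gibbs sampler. We prove that, in dimension $d$, random-scan Gibbs and Metropolis samplers from a cold start cannot pass the state evolution threshold of AMP within $o(d^2/\log^2 d)$ updates. The bound still holds if the algorithm also makes $o(d)$ adaptive matrix–vector queries and has unlimited computation, and this number of queries is optimal. We write the sampler as a stochastic integral against a Poisson random measure and differentiate its path likelihood with respect to the data. The derivative is a matrix martingale that is negligible outside a few directions, which reduces the problem to two scalar Gaussian channels.

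## 1 Introduction

Markov chain Monte Carlo is the standard tool for Bayesian regression with discrete or sparse priors. When the number of samples is proportional to the dimension, its main competitor is approximate message passing (Donoho et al., 2009; Rangan, 2011). Many such models have a *hard phase*, in which the posterior mean is accurate and AMP is not (Barbier et al., 2019). Physics calculations and simulations in related models suggest that samplers do no better than AMP there (Antenucci et al., 2019; Angelini & Ricci-Tersenghi, 2023).

Two kinds of theorem bear on this prediction, and neither proves it. Free energy barriers give slow mixing from *some* initial state, which need not be one that an algorithm would choose. The optimality theorems for AMP (Celentano et al., 2020; Montanari & Wu, 2022) cover a fixed number of Lipschitz iterations, whereas one Gibbs sweep makes $d$ sequential, discontinuous updates and reads the whole design matrix.

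Our starting point is the framework of Ren et al. (2025) for discrete diffusion models. They express a jump process through a Poisson random measure with evolving intensity, and compare two such processes by a change of measure. We apply this change of measure to one sampler run on *different data sets*. It shows that the trajectory is almost insensitive to the part of the design that a few randomly timed matrix–vector products leave unexplored. We then prove a lower bound for matrix–vector algorithms that tolerates the remaining sensitivity.

### 1.1 Contributions

- We prove a sharp lower bound on the error of single-site samplers from a cold start, valid for $o(d^2/\log^2 d)$ updates. It allows misspecified priors and losses, annealing, and time averaging.
- We extend the optimality of Bayes AMP from $O(1)$ Lipschitz iterations to $o(d)$ arbitrary adaptive queries, for any output channel preceded by Gaussian noise. Since $d$ queries reveal the design, the order cannot be improved.
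- We give an operator-norm estimate for the derivative of a jump process likelihood, which lets one proof cover both results.

### 1.2 Related Works

**Optimality of AMP.** The closest results are those of Celentano et al. (2020) and Montanari & Wu (2022), recalled in Section 2.3. Montanari & Wein (2022) prove optimality among constant-degree polynomials for rank-one matrix estimation. Li & Wei (2022) analyze specific AMP recursions for a nearly linear number of iterations. Simchowitz et al. (2018) prove logarithmic query lower bounds for PCA with a truncated likelihood, a precursor of our stopping argument.

**Markov Chains for Inference.** Gamarnik & Zadik (2022) and Ben Arous et al. (2020) establish landscape barriers in sparse problems. Chen et al. (2023) treat a natural initial state for planted clique. Dandi et al. (2025) derive mean-field equations for block approximations of spin glass dynamics over a constant number of sweeps, and stress that random starts are poorly understood. Rajaraman & Wu (2025) and Das & Schramm (2026) study the converse question of when chains reach algorithmic thresholds in spiked models. We know of no earlier result that bounds a cold-start single-site sampler by the AMP error in regression.

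## 2 Preliminaries

In this section, we define the model and the threshold, and recall the known lower bound.

### 2.1 Generalized Linear Models

Let $n/d\to\alpha\in(0,\infty)$. The signal $\theta\in\mathbb R^d$ has i.i.d. entries with law $\pi$. Independently, $X\in\mathbb R^{n\times d}$ and $\xi\in\mathbb R^n$ have i.i.d. standard Gaussian entries. The data are $(X,y)$, where
$$
z=X\theta/\sqrt d+\tau\xi,\qquad y_a\sim P_{\rm out}(\cdot\mid z_a)\ \text{ independently for } a\in[n].\tag{2.1}
$$
Here $P_{\rm out}$ is any Markov kernel on $\mathbb R$. Linear regression is the case $y=z$, and probit regression is $y=\operatorname{sign}z$.

### 2.2 State Evolution

Let $\Theta\sim\pi$ and $G\sim\mathcal N(0,1)$, and put $\rho=\mathbb E\Theta^2$ and $\bar\rho=\rho+\tau^2$. For $v\in(0,\bar\rho]$, let $\Omega\sim\mathcal N(0,\bar\rho-v)$, with $\Theta,G,\Omega$ independent. Let $Z=\Omega+\sqrt v\,G$ and $Y\sim P_{\rm out}(\cdot\mid Z)$. Define
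$$
m_{\rm in}(\gamma)=\mathbb E\operatorname{Var}(\Theta\mid\gamma\Theta+\sqrt\gamma\,G),\qquad
m_{\rm out}(v)=\mathbb E\operatorname{Var}(Z\mid Y,\Omega),\qquad
\mathcal I(v)=\frac{v-m_{\rm out}(v)}{v^2}.
$$
The state evolution map is $\Psi(e)=m_{\rm in}(\alpha\,\mathcal I(e+\tau^2))$ on $[0,\rho]$. Its iterates from $\rho$ decrease to its largest fixed point, $e_{\rm AMP}$. Our threshold is
$$
e_*=\sup\big(\{0\}\cup\{e\in[0,\rho]:\Psi(e)>e\}\big).\tag{2.2}
$$
This definition skips unstable fixed points, as it must, since spectral methods can escape them. Suppose that $\mathbb E[Z\mid Y]$ is not identically zero, as in linear and probit regression. Then $e_*=e_{\rm AMP}$ for all but countably many $\alpha$ (Lemma B.1).

### 2.3 Lower Bounds for a Constant Number of Iterations

We recall the following result for comparison. Our proofs do not use it.

**Theorem 2.1** (Celentano et al., 2020; Montanari & Wu, 2022). *Under the regularity conditions of those papers, consider a method that alternates Lipschitz maps with multiplications by $X$ and $X^\top$, for a number of iterations independent of $d$. Its asymptotic squared error per coordinate is at least $e_{\rm AMP}$. The asymptotic error of Bayes AMP tends to $e_{\rm AMP}$ as the number of iterations grows.*

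## 3 Stochastic Integral Formulation of Single-Site Samplers

In this section, we express a sampler and its likelihood as stochastic integrals.

### 3.1 Samplers as Poisson Integrals

Fix a finite alphabet $\mathbb A\subset[-R,R]$. It may depend on $d$ and may be arbitrarily fine. For a loss $\ell$ and a state $\sigma\in\mathbb A^d$, put
$$
H(\sigma)=\sum_{a=1}^n\ell\big(y_a,(X\sigma)_a/\sqrt d\big),\qquad \Delta(\sigma;i,b)=H(\sigma^{i\to b})-H(\sigma),
$$
where $\sigma^{i\to b}$ is $\sigma$ with its $i$th entry replaced by $b$.

**Definition 3.1 (Single-Site Sampler).** Let $N[\lambda]$ be a Poisson random measure with evolving intensity $\lambda$ on $[0,T]\times[d]\times\mathbb A$, that is, a point process with predictable intensity $\lambda$. A single-site sampler solves
$$
\sigma_t=\sigma_0+\int_0^t\!\!\int(b-\sigma_{s^-,i})\,\mathbf e_i\,N[\lambda](\mathrm ds,\mathrm di,\mathrm db),\qquad
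\log\lambda_t(i,b)=f_t\big(i,b;\Delta(\sigma_{t^-};i,\cdot)\big).\tag{3.1}
$$
The functions $f_t(i,b;\cdot):\mathbb R^{\mathbb A}\to\mathbb R$ are chosen predictably from the history of the algorithm.

For a positive working prior $\pi_0$ on $\mathbb A$ and inverse temperatures $\beta_t$, the Gibbs and Metropolis samplers have intensities
$$
\frac{\pi_0(b)e^{-\beta_t\Delta(\sigma_{t^-};i,b)}}{\sum_{b'}\pi_0(b')e^{-\beta_t\Delta(\sigma_{t^-};i,b')}}
\qquad\text{and}\qquad
\pi_0(b)\min\big\{1,e^{-\beta_t\Delta(\sigma_{t^-};i,b)}\big\},\tag{3.2}
$$
respectively. One unit of time corresponds to $d$ attempted updates on average.

### 3.2 Change of Measure

The following is the change of measure theorem of Ren et al. (2025, Theorem 3.3), applied with reference intensity one. Its classical form for point processes is in Brémaud (1981).

**Proposition 3.2 (Path Likelihood).** *Fix $(X,y)$ and suppose $0<\lambda\le1$. Relative to a Poisson random measure $N$ of unit intensity, the law of the sampler up to time $t$ has density*
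$$
L_t(X)=\exp\Big(\int_0^t\!\!\int\log\lambda_s\,\mathrm dN-\int_0^t\sum_{i,b}(\lambda_s(i,b)-1)\,\mathrm ds\Big).\tag{3.3}
$$

The density is at most $e^{d|\mathbb A|T}$, so it is a true martingale. Holding the history fixed and differentiating in $X$ gives
$$
\nabla_X\log L_t=\int_0^t\!\!\int\nabla_X\log\lambda_s\;\mathrm d\widetilde N[\lambda],\tag{3.4}
$$
where $\widetilde N[\lambda]$ is the compensated measure. Under the law of the sampler, (3.4) is a matrix martingale.

## 4 Error Lower Bounds

In this section, we specify the class of algorithms and state the main results.

### 4.1 Algorithms

An algorithm with budget $(q,T)$ knows the model, the labels $y$ and an independent random seed. It accesses $X$ in two ways.

- It runs a single-site sampler on $[0,T]$ and observes the points of $N[\lambda]$.
- At $q$ prescribed times, which may coincide, it chooses a vector $x$ and receives $Xx$ or $X^\top x$ exactly. At these times it may also reset $\sigma$ to any element of $\mathbb A^d$.

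It finally outputs a linear subspace $\mathcal E\subset\mathbb R^d$ of dimension at most $q$. All choices, including $\sigma_0$, are arbitrary measurable functions of the history. An estimator $\hat\theta$ corresponds to $\mathcal E=\operatorname{span}\hat\theta$.

### 4.2 Assumptions

**Assumption 4.1 (Model).** The prior $\pi$ is not a point mass and has finite moments of all orders, and $\tau>0$. None of $\pi,\tau,P_{\rm out}$ depends on $d$.

Some noise is necessary. If $\tau=0$, $y=z$ and $\pi$ has finite support, one row of $X$ determines $\theta$ almost surely.

**Assumption 4.2 (Loss).** The derivatives of $\ell$ in its second argument satisfy $|\ell''|,|\ell'''|\le C_0$ and $\mathbb E\,\ell'(y_1,0)^4\le C_0$. The constants $C_0$ and $R$ do not depend on $d$.

This holds for the negative log-likelihoods of linear and probit regression. The loss need not match the true channel.

**Assumption 4.3 (Rates).** We have $\sum_b\lambda_t(i,b)\le1$ for all $i$, $t$ and $X$. Each $f_t(i,b;\cdot)$ is a minimum of finitely many $C^1$ functions whose gradients have $\ell_1$ norm at most $C_0$.

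Both samplers in (3.2) qualify when $\beta_t$ is bounded. By the gradient of a minimum we mean the gradient of the first minimizing function. With this convention, the chain rule holds almost everywhere along every $C^1$ curve.

### 4.3 Error Analysis

**Theorem 4.4 (Main Lower Bound).** *Under Assumptions 4.1–4.3, suppose $q=o(d)$ and $T=o(d/\log^2d)$. For every sequence of algorithms with budget $(q,T)$ and every $\eta>0$,*
$$
\mathbb P\Big(\frac1d\min_{x\in\mathcal E}\|x-\theta\|^2\le e_*-\eta\Big)\longrightarrow0 .
$$

The proof is in Appendix C, which begins with a sketch. Taking $T=0$ extends the lower bound of Theorem 2.1, with threshold $e_*$, to $o(d)$ iterations with no continuity requirement. For ordinary discrete-time chains we obtain the following.

**Corollary 4.5 (Cold-Start Samplers).** *Under Assumptions 4.1 and 4.2, run the random-scan Gibbs or Metropolis chain corresponding to (3.2), at a fixed temperature, for $o(d^2/\log^2d)$ updates. Let its initial state be computed from $y$, independent randomness and $o(d)$ matrix–vector queries. For every $\eta>0$, with probability tending to one, every convex combination $x$ of the visited states satisfies $\|x-\theta\|^2>(e_*-\eta)d$.*

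**Example 4.6 (A Hard Phase).** Take $y=z$, $\pi$ uniform on $\{\pm1\}$, and $\alpha=0.09$. Then $\mathcal I(v)=1/v$. Also $m_{\rm in}(\gamma)\ge1-\gamma$, since $-m_{\rm in}'$ is the mean squared posterior variance. Hence $\Psi(e)\ge1-\alpha/e$, and $e_*\ge0.9$ for every $\tau>0$.

By a Chernoff bound, a given sign vector at Hamming distance $h$ from $\theta$ fits $y$ at least as well as $\theta$ with probability at most $(1+h/(\tau^2d))^{-n/2}$. For a small constant $\tau$, a union bound shows that exhaustive least squares has error at most $0.01d$ with high probability. Thus Theorem 4.4 fails for $q=d$.

A posterior draw has the same joint law with the data as $\theta$, so it is equally close to the least squares solution. Throughout the range of Corollary 4.5, the cold-start Gibbs sampler for the exact posterior is therefore at total variation distance $1-o_P(1)$ from its target.

## 5 Conclusion

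We have shown that the state evolution threshold limits single-site samplers for a nearly quadratic number of updates, and matrix–vector algorithms for any sublinear number of queries. The query range is optimal. For the standard Gibbs sampler we expect failure to last much longer, but we do not prove this. Systematic scans, zero temperature and non-Gaussian designs are also outside our theorem.

## A The Likelihood of the Transcript

Throughout, $d$ is large and $C$ denotes constants independent of $d$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. For a subspace $E$, we write $P_E$ for the orthogonal projection and $P_E^\perp=I-P_E$.

### A.1 Rounds and Snapshots

We enlarge the history for the purpose of analysis. The algorithm does not see the additions.

In a *round*, a vector $x\in\mathbb R^d$ is announced and $Xx$ is recorded. Then $X^\top(Xx)$ and $X^\top x'$ are recorded, where $x'\in\mathbb R^n$ may depend on $Xx$. There are three kinds of round.

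1. Each query of the algorithm is a round, with $x$ or $x'$ equal to zero.
2. At each ring $t$ of an independent Poisson clock of rate $\nu=\sqrt{d/(T\vee1)}\,\log d$, there is a *snapshot* round. It uses $x=\sigma_{t^-}$ and $x'=g_t:=\ell'(y,X\sigma_{t^-}/\sqrt d)$, with $\ell'$ applied entrywise.
3. At the end, each vector of a basis of $\mathcal E$ is used as $x$ in a round.

The assumption on $T$ gives $\nu T=o(d)$, $\nu\le d$ and $\nu/\log^2d\to\infty$. In particular, the total number $\bar r$ of rounds satisfies $\mathbb E\bar r=o(d)$.

Let $E_r$ be the span of the vectors $x$ from the first $r$ rounds. Let $F_r$ be the span of the corresponding vectors $Xx$ and $x'$. Then $XE_r\subset F_r$, both spaces have dimension at most $2r$, and the record determines $P_{F_r}X$. We write $E(t),F(t)$ for the spaces generated by the rounds strictly before time $t$.

### A.2 The Projected Score

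We use a continuous-time form of the trace supermartingale method (Tropp, 2011; Bacry et al., 2018).

**Lemma A.1.** *Let $N$ be a point process with finitely many marks and bounded predictable intensity $\lambda$. Let $\Phi$ be a bounded predictable process of symmetric matrices indexed by the marks, and put*
$$
W_t=\int_0^t\!\!\int\Phi\,\mathrm dN-\int_0^t\sum\lambda\,(e^\Phi-I)\,\mathrm ds,
$$
*where the sum is over marks. Then $\operatorname{tr}e^{W_t}$ is a supermartingale.*

*Proof.* By Itô's formula for jump processes, the drift of $\operatorname{tr}e^{W_t}$ is $\sum\lambda\,[\operatorname{tr}e^{W+\Phi}-\operatorname{tr}(e^We^\Phi)]$. This is nonpositive by the Golden–Thompson inequality. A nonnegative local supermartingale is a supermartingale. ∎

Define
$$
\widehat G_t(i,b)=P_{F(t)}^\perp\,\nabla_X\log\lambda_t(i,b)\,P_{E(t)}^\perp,\qquad M_t=\int_0^t\!\!\int\widehat G\,\mathrm d\widetilde N[\lambda],
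$$
$$
A^2=1+\frac{\|X\|^2}d+\frac1{d^2}\sum_{a,i}X_{ai}^4+\frac1d\sum_a\ell'(y_a,0)^2.
$$
Then $\mathbb EA^4\le C$. The next proof uses the principle that a random sample captures every direction that occurs often, as in Cohen et al. (2015).

**Proposition A.2 (Projected Score).** $\ \mathbb E[\sup_{t\le T}\|M_t\|^2\mid\theta,z,X,y]\le CA^2\,d\log^2d/\nu$.

*Proof.* Condition on $(\theta,z,X,y)$, and abbreviate $\sigma=\sigma_{t^-}$ and $g=g_t$. We have $\|\sigma\|^2\le R^2d$ and $\|g\|^2\le CA^2d$.

Let $\delta=b-\sigma_i$, and let $g'$ be the analogue of $g$ at $\sigma^{i\to b}$. Since $\nabla_XH(\sigma)=g\sigma^\top/\sqrt d$,
$$
\sqrt d\,\nabla_X\Delta(\sigma;i,b)=\delta\,g\mathbf e_i^\top+(g'-g)\sigma^\top+\delta\,(g'-g)\mathbf e_i^\top .
$$
Let $D$ be the diagonal matrix with entries $\ell''(y_a,(X\sigma)_a/\sqrt d)$. It does not depend on $(i,b)$. By Taylor's theorem, $g'-g$ equals $\delta DX\mathbf e_i/\sqrt d$ plus a vector whose $a$th entry is at most $CX_{ai}^2/d$ in absolute value. Assumption 4.3 therefore gives
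$$
\sqrt d\,\nabla_X\log\lambda_t(i,b)=c\,g\mathbf e_i^\top+k_1\sigma^\top+k_2\mathbf e_i^\top .
$$
Here $|c|\le C$. Each $k_l$ is a bounded multiple of $DX\mathbf e_i/\sqrt d$ plus a vector of squared norm at most $C\sum_aX_{ai}^4/d^2$. As $\sum_b\lambda_t(i,b)\le1$, it follows that
$$
\|k_l\|^2\le CA^2,\qquad \sum_{i,b}\lambda_t(i,b)\,k_lk_l^\top\preceq CA^2I .
$$
Put $g^\perp=P_{F(t)}^\perp g$ and $\sigma^\perp=P_{E(t)}^\perp\sigma$. Bounding the three rank-one terms separately yields $\|\widehat G\|^2\le CA^2$ and
$$
\sum_{i,b}\lambda\,\widehat G\widehat G^\top\preceq C\big(g^\perp g^{\perp\top}+A^2I\big),\qquad
\sum_{i,b}\lambda\,\widehat G^\top\widehat G\preceq CA^2\big(\sigma^\perp\sigma^{\perp\top}+I\big).
$$

Write $\mathcal D(B)=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$, and set
$$
Q_t=\frac1{C_1d}\operatorname{diag}\big(A^{-2}g^\perp g^{\perp\top},\ \sigma^\perp\sigma^{\perp\top}\big),
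$$
with $C_1$ large enough that $Q_t\preceq I$. For a suitable $C_2$, the preceding bounds give
$$
\|\widehat G\|^2\le C_2A^2,\qquad\sum_{i,b}\lambda\,\mathcal D(\widehat G)^2\preceq C_2A^2(I+dQ_t).
$$
A snapshot adds $g^\perp$ to the left space and $\sigma^\perp$ to the right space. The vectors $g^\perp$ at different snapshots are thus mutually orthogonal, and so are the vectors $\sigma^\perp$. Hence $\sum_{\text{snapshots }s}Q_s\preceq I$.

Apply Lemma A.1 to the sampler and the snapshot clock together. Take $\Phi=\vartheta\,\mathcal D(\widehat G)$ at points of the sampler and $\Phi=-Q_t$ at snapshots, where $\vartheta^2=\nu/(2C_2A^2d)$. In the first case $\|\Phi\|\le1$, so $e^\Phi-I\preceq\Phi+\Phi^2$. In the second, $e^{-Q}-I\preceq-Q/2$. Therefore
$$
W_t\succeq\vartheta\,\mathcal D(M_t)-\frac\nu{2d}\int_0^t(I+dQ_s)\,\mathrm ds+\frac\nu2\int_0^tQ_s\,\mathrm ds-I\succeq\vartheta\,\mathcal D(M_t)-2I .
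$$
The maximal inequality gives $\mathbb P(\vartheta\sup_t\|M_t\|\ge2+s)\le(n+d)e^{-s}$. Integrating this tail proves the claim. ∎

### A.3 The Stopped Transcript

Put $V_r=\tau^2+\|P_{E_r}^\perp\theta\|^2/d$. This sequence is nonincreasing, and $V_0\to\bar\rho$ in probability. Given $\theta$, the value $V_r$ is known as soon as the vector $x$ of round $r$ is announced.

Fix a *level* $v\in(0,\bar\rho]$. We cut the record when $V_r$ falls to about $v$. As in the sparse vector technique (Dwork & Roth, 2014), we randomize the threshold so that the cut says little about any one coordinate. Let
$$
\Lambda_r=1+\sum_{s=1}^r\exp\big(d^{1/4}(\sqrt v-\sqrt{V_s})\big).
$$
We cut at the first round $r$ for which $1/\Lambda_r$ is below an independent uniform variable on $[0,1]$. The cut occurs after $x$ is announced and before $Xx$ is recorded.

Given the run, the probability of a cut at $r$ is $(\Lambda_r-\Lambda_{r-1})/(\Lambda_{r-1}\Lambda_r)$, and the probability of no cut is $1/\Lambda_{\bar r}$. Denote the probability of the observed outcome by $\kappa(\theta)$. Since $\sqrt{V_r}$ is $d^{-1/2}$-Lipschitz in $\theta$,
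$$
|\log\kappa(\theta)-\log\kappa(\theta')|\le3d^{-1/4}\|\theta-\theta'\|.\tag{A.1}
$$
For each $\eta>0$, except with probability $(1+\mathbb E\bar r)e^{-c_\eta d^{1/4}}=o(1)$,
$$
\text{no round with }V_r\ge v+\eta\text{ is cut, and no round with }V_r\le v-\eta\text{ is completed.}\tag{A.2}
$$

The *transcript* $\mathcal T$ consists of the seed, the snapshot times, and all points, announcements and answers up to the cut, or up to the end if there is no cut. Let $E,F$ be the spaces after the last completed round. Let $L$ be (3.3) at the final time of $\mathcal T$. Define
$$
w=P_E^\perp\theta/\sqrt d,\quad V=\tau^2+\|w\|^2,\quad\zeta=P_F^\perp z,\quad B=P_F^\perp XP_E^\perp,\quad S=P_F^\perp(\nabla_X\log L)P_E^\perp .
$$
Since $XE\subset F$, we have $X=P_FX+B$. Since the explored spaces increase, (3.4) gives
$$
\|S\|\le\sup_t\|M_t\|.\tag{A.3}
$$

Let $\mathcal G_{\theta,z}$ be the Gaussian law on $F^\perp\otimes E^\perp$ with mean $\bar B=\zeta w^\top/V$ whose rows, in an orthonormal basis of $F^\perp$, are independent with covariance $\Xi=I-ww^\top/V$ on $E^\perp$. Put
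$$
\bar L(\theta,z)=\int L(P_FX+B)\,\mathcal G_{\theta,z}(\mathrm dB).
$$

**Lemma A.3 (Factorization).** *There are measures $\mathbb Q_y$, not depending on $(\theta,z)$, with the following property. Given $\theta$, the triple $(z,y,\mathcal T)$ has density $\varphi(\theta,z)\bar L(\theta,z)\kappa(\theta)$ with respect to $\mathrm dz\,P_{\rm out}^{\otimes n}(\mathrm dy\mid z)\,\mathbb Q_y(\mathrm d\mathcal T)$, where*
$$
\log\varphi=-\frac{\|P_F(z-X\theta/\sqrt d)\|^2}{2\tau^2}-\frac{\|\zeta\|^2}{2V}-\frac{n-\dim F}2\log V+c(\mathcal T).\tag{A.4}
$$
*Given $(\theta,z,y,\mathcal T)$, the matrix $B$ has law $(L/\bar L)\,\mathcal G_{\theta,z}$.*

*Proof.* Consider a reference experiment in which $y$ is fixed, $X$ is standard Gaussian, and the algorithm is driven by a unit-intensity Poisson random measure independent of $X$. Let $\mathbb Q_y$ be the sum over $r$ of the laws of its record cut at round $r$, plus the law of the uncut record.

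In this experiment, $X$ is observed only through adaptive linear measurements. By Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011), $B$ is standard Gaussian on $F^\perp\otimes E^\perp$ given the record.

To obtain the true joint law with $z$, multiply by the $\mathcal N(X\theta/\sqrt d,\tau^2I)$ density of $z$, by $L(X)$ from Proposition 3.2, and by $\kappa(\theta)$. Changing $B$ changes no recorded answer, so the history used in $L$ stays fixed. Finally, $X\theta/\sqrt d=P_FX\theta/\sqrt d+Bw$. Completing the square shows that the product of the Gaussian densities of $B$ and $z$ is $\varphi(\theta,z)\,\mathcal G_{\theta,z}(\mathrm dB)$. Both claims follow. ∎

**Lemma A.4 (Derivative of $\bar L$).** *Along a line segment $s\mapsto(\theta_s,z_s)$, the function $\log\bar L$ is absolutely continuous. For almost every $s$,*
$$
\partial_s\log\bar L=\mathbb E[\mathcal R_s\mid\theta_s,z_s,y,\mathcal T],\qquad
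\mathcal R_s=\frac{\langle\chi,\dot\theta\rangle}{\sqrt d}+\frac{\langle Sw,\dot z\rangle}V .
$$
*Here $w,V,\zeta$ are evaluated at $(\theta_s,z_s)$, $B'=B+(Bw-\zeta)w^\top/\tau^2$, and*
$$
\chi=\frac{S^\top\zeta}V-\frac{B'^\top Sw+S^\top B'w}{2V}+\frac{\langle Sw,B'w-2\zeta\rangle}{V^2}\,w .\tag{A.5}
$$

*Proof.* The linear flow $\dot B=\dot{\bar B}+\frac12(B-\bar B)\Xi^{-1}\dot\Xi$ transports the laws $\mathcal G_{\theta_s,z_s}$, as one checks on their means and covariances. For fixed $\mathcal T$, the function $L$ is positive and bounded, and its gradient grows at most polynomially. By Fubini's theorem, $\bar L$ is absolutely continuous with derivative $\int L\,\langle S,\dot B\rangle\,\mathrm d\mathcal G_{\theta_s,z_s}$.

Since $\Xi^{-1}=I+ww^\top/\tau^2$, we have $(B-\bar B)\Xi^{-1}=B'$. Also,
$$
\dot{\bar B}=\frac{\dot\zeta w^\top+\zeta\dot w^\top}V-\frac{2\langle w,\dot w\rangle}{V^2}\zeta w^\top,\qquad
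\dot\Xi=-\frac{\dot ww^\top+w\dot w^\top}V+\frac{2\langle w,\dot w\rangle}{V^2}ww^\top .
$$
Substitution gives $\langle S,\dot B\rangle=\langle\chi,\dot w\rangle+\langle Sw,\dot\zeta\rangle/V$. This equals $\mathcal R_s$, because $\chi\in E^\perp$ and $Sw\in F^\perp$. Divide by $\bar L$ and apply Lemma A.3. ∎

## B Results for Gaussian Channels

### B.1 Properties of State Evolution

We use two standard facts about the minimum mean squared error in Gaussian noise, for a variable with finite moments. It is continuous in the signal-to-noise ratio, also in the presence of side information. Its derivative is minus the mean squared posterior variance. Observing $\Omega$ is equivalent to observing $Z$ at signal-to-noise ratio $1/v-1/\bar\rho$. Hence $m_{\rm out}$, $\mathcal I$ and $\Psi$ are continuous.

**Lemma B.1.** *The function $\mathcal I$ is nonincreasing, so $\Psi$ is nondecreasing. If $\mathbb E[Z\mid Y]\not\equiv0$, then $e_*=e_{\rm AMP}$ for all but countably many $\alpha$.*

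*Proof.* We have $\mathcal I(v)=\mathbb E\big[\mathbb E[(Z-\Omega)/v\mid Y,\Omega]^2\big]$. For $v'<v$, couple $\Omega,\Omega',Z$ through independent Gaussian increments. Then $\mathbb E[(Z-\Omega')/v'\mid Z,\Omega,Y]=(Z-\Omega)/v$. Jensen's inequality and the Markov property give $\mathcal I(v)\le\mathcal I(v')$.

If $\Psi(e)>e$, there is a fixed point above $e$, so $e_*\le e_{\rm AMP}$. Under the stated condition, $\mathcal I\ge\mathcal I(\bar\rho)>0$. Since $m_{\rm in}$ is strictly decreasing, for $\alpha'>\alpha$ and $e=e_{\rm AMP}(\alpha')$ we get $\Psi_\alpha(e)>\Psi_{\alpha'}(e)=e$. Thus $e_{\rm AMP}(\alpha')\le e_*(\alpha)\le e_{\rm AMP}(\alpha)$. Equality follows at every continuity point of the monotone function $e_{\rm AMP}$. ∎

### B.2 Comparison of Experiments

The next lemma says that a locally quadratic likelihood with curvature at most $\gamma$ is no more useful than a Gaussian channel of strength $\gamma$. Its proof uses the method of limit experiments (Le Cam & Yang, 2000).

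Let $(U_j,Y_j)_{j\le k}$ be i.i.d. pairs with a fixed law $\mu$, where $\mathbb EU_1^2<\infty$. For $\gamma>0$, put $m(\gamma)=\mathbb E\operatorname{Var}(U_1\mid Y_1,\gamma U_1+\sqrt\gamma G)$. Let $P^d_{u,y}$ be laws for an observation $O$, defined for all $u\in\mathbb R^k$. Write $Z_d(u)=\mathrm dP^d_{u,y}/\mathrm dP^d_{0,y}$.

**Lemma B.2 (Gaussian Comparison).** *Suppose there are statistics $h_d\in\mathbb R^k$ and $\Gamma_d\in\mathbb R$ of $(Y,O)$ such that, for every $K$:*

1. *$\mathbb E_{0,y}Z_d(u)^2\le C_K$ for $\|u\|\le K$, all $y$ and all large $d$;*
2. *$\sup_{\|u\|\le K}\mathbb E_{0,Y}\big[1\wedge\big|\log Z_d(u)-\langle h_d,u\rangle+\tfrac12\Gamma_d\|u\|^2\big|\big]\to0$ in probability;*
3. *$P^d_{0,Y}(-C\le\Gamma_d\le\gamma)\to1$ in probability.*

*Let $O\sim P^d_{U,Y}$. For every $\eta>0$ and all estimators $\hat U(Y,O)$,*
$$
\limsup_{d\to\infty}\mathbb P\big(\|U-\hat U\|^2<k(m(\gamma)-\eta)\big)\le\varepsilon_k,
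$$
*where $\varepsilon_k$ depends only on $(k,\mu,\gamma,\eta)$ and tends to zero as $k\to\infty$.*

*Proof.* Put $t=k(m(\gamma)-\eta)$. Define $\varepsilon_k$ as the supremum of $\mathbb P(\|U-\hat U\|^2<t)$ over estimators that observe $(Y,\gamma U+\sqrt\gamma\,G)$, where now $G\sim\mathcal N(0,I_k)$.

In that experiment, let $\bar U$ be the posterior mean and let $e$ be a unit vector parallel to $\hat U-\bar U$. Then
$$
\|U-\hat U\|^2\ge\|U-\bar U\|^2-\langle U-\bar U,e\rangle^2.
$$
The first term is $km(\gamma)+o_P(k)$. The posterior is a product measure, so the mean of the second term is at most the expected maximum of $k$ i.i.d. integrable posterior variances. This is $o(k)$, and hence $\varepsilon_k\to0$.

For the comparison, pass to a subsequence along which conditions 2 and 3 hold for almost every $y$ and all integers $K$. By Fatou's lemma, it suffices to compare the two experiments at one such $y$. Let $\mu_y$ be the conditional law of $U$. We may clip $\Gamma_d$ to $[-C,\gamma]$.

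Since $Z_d(\pm\mathbf e_j)$ has mean one, condition 2 shows that $h_d$ is tight under $P^d_{0,y}$. Let $(h,\Gamma)$ be a subsequential weak limit of $(h_d,\Gamma_d)$. Condition 1 gives uniform integrability, so
$$
\mathbb E\exp\big(\langle h,u\rangle-\tfrac12\Gamma\|u\|^2\big)=1\qquad\text{for all }u\in\mathbb R^k.
$$
Put $h'=h+\sqrt{\gamma-\Gamma}\,G$, with $G$ independent. Then
$$
\mathbb E\big[e^{\langle h',u\rangle-\gamma\|u\|^2/2}\mid h,\Gamma\big]=e^{\langle h,u\rangle-\Gamma\|u\|^2/2}.\tag{B.1}
$$
Taking expectations identifies the Laplace transform of $h'$, and gives $h'\sim\mathcal N(0,\gamma I)$.

Define the continuous nonnegative function
$$
\psi(h,\Gamma)=\inf_{x\in\mathbb R^k}\int_{\|u\|\le K}e^{\langle h,u\rangle-\Gamma\|u\|^2/2}\,\mathbf 1\{\|u-x\|^2\ge t\}\,\mu_y(\mathrm du).
$$
On $\{\|h_d\|<K'\}$, conditions 1 and 2 let us replace $Z_d(u)$ by $\exp(\langle h_d,u\rangle-\Gamma_d\|u\|^2/2)$ with vanishing $L^1$ error. Apply the portmanteau theorem and let $K'\to\infty$. Along the subsequence,
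$$
\liminf\mathbb P(\|U-\hat U\|^2\ge t\mid Y=y)\ge\mathbb E\psi(h,\Gamma)\ge\mathbb E\psi(h',\gamma),
$$
where the last step uses (B.1).

The function $e^{\langle h',u\rangle-\gamma\|u\|^2/2}$ is the density of $\mathcal N(\gamma u,\gamma I)$ relative to $\mathcal N(0,\gamma I)$. So the right side is the least conditional probability of $\{\|U\|\le K,\ \|U-\hat U\|^2\ge t\}$ in the Gaussian experiment. Letting $K\to\infty$ completes the proof. ∎

## C Proofs of the Results in Section 4.3

### C.1 Proof Sketch

We hide $k$ random coordinates of either $z$ or $\theta$, and reveal all the other coordinates of both.

- **Local expansion.** By Proposition A.2, the factor $\bar L$ is almost constant in the hidden coordinates. The factor $\varphi$ is almost quadratic in them, with an explicit curvature.
- **Output side.** For $z$, the curvature depends only on $V$ and $V_0$. This bounds $\|\zeta\|^2$ from below.
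- **Input side.** The bound on $\|\zeta\|^2$ limits the curvature for $\theta$ to $\alpha\mathcal I(v)$. At a level $v=e+\tau^2$ with $\Psi(e)>e$, the transcript then contains too little information to announce a vector that causes a cut.

### C.2 Local Expansion

Fix a level $v$ and an integer $k$. Let $J$ be a uniform ordered tuple of $k$ distinct indices, independent of everything else. We define two experiments, each with a background variable $\mathcal B$.

- **Input experiment.** Here $J\subset[d]$, $U=\theta_J$, $Y$ is constant and $\mathcal B=(J,\theta_{-J})$. The observation is $O=(\mathcal B,z,y,\mathcal T)$. Under parameter $u$, we set $\theta_J=u$ and generate everything else as before.
- **Output experiment.** Here $J\subset[n]$, $(U,Y)=(z_J,y_J)$ and $\mathcal B=(J,\theta,z_{-J},y_{-J})$. The observation is $O=(\mathcal B,\mathcal T)$. Under parameter $u$, we set $z_J=u$, keep $y$ unchanged, draw $X$ from its conditional law given $(\theta,z)$, and run the algorithm.

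In the output experiment, $z_J$ has variance $V_0$ given $\mathcal B$. Replacing $V_0$ by $\bar\rho$ in the law of $z_J$ changes the joint law by $o(1)$ in total variation. Hence Lemma B.2 applies with $\mu$ equal to the law of the pair $(Z,Y)$ of Section 2.2.

**Proposition C.1.** *Both experiments satisfy conditions 1 and 2 of Lemma B.2. Under the true law, $\Gamma_d$ equals, up to $o_P(1)$,*
$$
\Gamma_{\rm in}=\frac1d\Big(\frac{n-\dim F}V-\frac{\|\zeta\|^2}{V^2}\Big)\qquad\text{or}\qquad\Gamma_{\rm out}=\frac1V-\frac1{V_0},
$$
*respectively. Condition 3 may be verified under the true law.*

*Proof.* Let $P_u$ be the law of $(X,O)$ under parameter $u$, given $(\mathcal B,Y)$. The true law given $(\mathcal B,Y,U)$ is $P_U$. Since $U$ is tight, we may increase $K$ and work on the event $\|U\|\le K$.

*Step 1: changing the parameter.* For $\|u\|,\|u'\|\le K$, every fixed moment of $\mathrm dP_{u'}/\mathrm dP_u$ is bounded for large $d$, uniformly in $(\mathcal B,Y)$.

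Indeed, in the input experiment, the mean of $z$ given $X$ shifts by $X_J(u'-u)/\sqrt d$. By (A.1), the $p$th moment is at most $C\,\mathbb E\exp(p^2\|X_J(u'-u)\|^2/(2\tau^2d))=O(1)$. In the output experiment, the Gaussian law of $X$ given $(\theta,z)$ is shifted by Mahalanobis distance at most $\|u'-u\|/\tau$.

This proves condition 1. By Hölder's inequality, it also gives
$$
\|f\|_{L^p(P_{u'})}\le C_{K,p,p'}\|f\|_{L^{p'}(P_u)}\qquad(1\le p<p').\tag{C.1}
$$
In particular, convergence in probability transfers from the true law to parameter zero.

*Step 2: the factor $\bar L$.* Apply Lemma A.4 along the parameters $su$, $0\le s\le1$. By (C.1), conditional Jensen, and (C.1) again,
$$
\begin{aligned}
\mathbb E_{P_0}|\log\bar L(u)-\log\bar L(0)|
&\le C_K\int_0^1\|\partial_s\log\bar L(su)\|_{L^{3/2}(P_{su})}\,\mathrm ds\\
&\le C_K\int_0^1\|\mathcal R_s\|_{L^{3/2}(P_{su})}\,\mathrm ds
\le C_K\int_0^1\|\mathcal R_s\|_{L^2(P_U)}\,\mathrm ds .
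\end{aligned}\tag{C.2}
$$

Let $\mathcal A$ be a sufficiently large fixed power of $2+(\|\theta\|+\|z\|+\|X\|)/\sqrt d$. Its moments are bounded. Since $V\ge\tau^2$, formula (A.5) gives $\|\chi\|\le\mathcal A\sqrt d\,\|S\|$. The same quantity bounds the Lipschitz constant of $\chi$ as a function of $w$ on a unit ball around the true $w$.

Moving $\theta_J$ from $U$ to $su$ moves $w$ by at most $2K/\sqrt d$. Thus, with $\chi$ and $w$ evaluated at the true parameter, $|\mathcal R_s|\le C_K\epsilon$, where
$$
\epsilon=\frac{\|\chi_J\|+\mathcal A\|S\|}{\sqrt d}\quad\text{(input)},\qquad\epsilon=\|(Sw)_J\|\quad\text{(output)}.
$$
Under the true law, $J$ is independent of everything else. Averaging over $J$, and using (A.3) and Proposition A.2, gives in both cases
$$
\mathbb E\epsilon^2\le\frac{Ck}d\,\mathbb E[\mathcal A^2\|S\|^2]\le\frac{Ck\log^2d}\nu\longrightarrow0 .
$$
Hence the left side of (C.2) tends to zero in probability, uniformly over $\|u\|\le K$. By (A.1), the contribution of $\kappa$ also vanishes.

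*Step 3: the Gaussian factor.* In the output experiment, the remaining factor is $\varphi$ divided by the $\mathcal N(0,V_0I)$ density of $z$. The Hessian of its logarithm in $u$ is
$$
-\big[\tau^{-2}P_F+V^{-1}P_F^\perp-V_0^{-1}I\big]_{JJ}=-\Gamma_{\rm out}I+o_P(1),
$$
because $\mathbb E\operatorname{tr}(P_F)_{JJ}=k\,\mathbb E\dim F/n\to0$.

In the input experiment, $\nabla_\theta V=2w/\sqrt d$ and $\nabla_\theta^2V=2P_E^\perp/d$. By (A.4), the Hessian of $\log\varphi$ in $u$ is
$$
-\Big[\frac{X^\top P_FX}{\tau^2d}+\Gamma_{\rm in}P_E^\perp+O_P(1)\,ww^\top\Big]_{JJ}.
$$
Averaging over $J$ shows that the $JJ$ blocks of $X^\top P_FX/d$, $P_E$ and $ww^\top$ are $o_P(1)$, since these positive semidefinite matrices have traces $o_P(d)$. As $u$ ranges over the ball, $w$ and $\Gamma_{\rm in}$ change by $O_P(d^{-1/2})$. So the Hessian is $-\Gamma_{\rm in}I+o_P(1)$ uniformly on the ball.

In each experiment, let $h_d$ be the gradient of the logarithm of this factor at $u=0$. Let $\Gamma_d$ be the corresponding curvature evaluated at $u=0$. Both are functions of $(Y,O)$. Taylor's theorem and Steps 1 and 2 give condition 2. ∎

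**Lemma C.2.** *Let $(x,D)=(\theta,d)$ in the input experiment and $(x,D)=(z,n)$ in the output experiment. Suppose that, with probability tending to one, the corresponding curvature lies between $-C$ and $\gamma+o_P(1)$, where $\gamma\ge0$. Let $P$ be an orthogonal projection determined by $\mathcal T$, with $\mathbb E\operatorname{rank}P=o(d)$. Then*
$$
\|(I-P)x\|^2/D\ge m(\gamma)-o_P(1).
$$

*Proof.* By continuity of $m$, we may increase $\gamma$ slightly, so that condition 3 holds. Write $m=m(\gamma)$, which we may assume positive, and fix $0<\eta<m/3$.

Let $x^0$ be $x$ with the coordinates in $J$ set to zero, and take $\hat U=(Px^0)_J$. This is a function of $O$. Since $P_{JJ}=o_P(1)$,
$$
U-\hat U=((I-P)x)_J+o_P(1).
$$
Suppose $\|(I-P)x\|^2/D\le m-3\eta$. By Markov's inequality over $J$, the event $\|((I-P)x)_J\|^2<k(m-2\eta)$ then has conditional probability at least $\eta/m$. Lemma B.2 yields
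$$
\limsup_{d\to\infty}\mathbb P\big(\|(I-P)x\|^2/D\le m-3\eta\big)\le m\,\varepsilon_k/\eta .
$$
The left side does not depend on $k$. Let $k\to\infty$. ∎

### C.3 Output Side

**Proposition C.3.** *In the uncut run,*
$$
\max_{0\le r\le\bar r}\Big[m_{\rm out}(V_r\wedge\bar\rho)-\frac1n\|P_{F_r}^\perp z\|^2\Big]\le o_P(1).
$$

*Proof.* Fix a level $v$. By (A.2) and $V_0\to\bar\rho$, we have $0\le\Gamma_{\rm out}\le1/v-1/\bar\rho+o_P(1)$. Lemma C.2 with $P=P_F$ gives $\|\zeta\|^2/n\ge m_{\rm out}(v)-o_P(1)$.

Fix $0<\eta<\tau^2/2$. By (A.2) and the monotonicity of $V_r$, with probability tending to one every round with $V_r\ge v+\eta$ is completed. All such indices $r$ satisfy $F_r\subset F$, and hence $\|P_{F_r}^\perp z\|\ge\|\zeta\|$.

Apply this to each level in a finite grid of $[\tau^2/2,\bar\rho]$ that has mesh at most $\eta$ and contains both endpoints. For each $r$, the largest level $v\le V_r-\eta$ is within $2\eta$ of $V_r\wedge\bar\rho$. The claim follows from the uniform continuity of $m_{\rm out}$ on this interval, on letting $\eta\to0$. ∎

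### C.4 Overall Error Bound

*Proof of Theorem 4.4.* Fix $e\in[0,\rho]$ with $\Psi(e)>e$. If there is none, the claim is trivial. Use the level $v=e+\tau^2$.

By (A.2) and $V_0\to\bar\rho$, we have $v-o_P(1)\le V\le\bar\rho+o_P(1)$. Proposition C.3 and Lemma B.1 give
$$
\Gamma_{\rm in}\le\alpha\,\frac{V-m_{\rm out}(V\wedge\bar\rho)}{V^2}+o_P(1)=\alpha\,\mathcal I(V\wedge\bar\rho)+o_P(1)\le\alpha\,\mathcal I(v)+o_P(1).
$$
Also, $\Gamma_{\rm in}\ge-\|z\|^2/(d\tau^4)\ge-C$ with probability tending to one.

If the record is cut at round $r$, let $P=P_{E_r}$. Otherwise let $P=P_E$. The vector announced in round $r$ belongs to $\mathcal T$, so $\mathcal T$ determines $P$. Lemma C.2 gives
$$
\frac1d\|(I-P)\theta\|^2\ge m_{\rm in}(\alpha\,\mathcal I(v))-o_P(1)=\Psi(e)-o_P(1).
$$
On the event of a cut, the left side equals $V_r-\tau^2$, which is at most $e+o_P(1)$ by (A.2). Since $\Psi(e)>e$, the probability of a cut tends to zero.

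When there is no cut, the final rounds ensure $\mathcal E\subset E$. Therefore $\min_{x\in\mathcal E}\|x-\theta\|^2/d\ge e-o_P(1)$. By (2.2), $e$ can be chosen arbitrarily close to $e_*$. ∎

*Proof of Corollary 4.5.* Suppose the chain makes $N_0$ updates. Perform them at the rings of an independent Poisson clock of rate $d$. With rejected proposals omitted, this is a sampler with intensity (3.2). With probability tending to one, all $N_0$ updates occur before time $T=1+2N_0/d=o(d/\log^2d)$.

Let $\mathcal E$ be the span of the states at the multiples of $1/\log d$ in $[0,T]$. Its dimension is at most $1+T\log d=o(d)$, so Theorem 4.4 applies.

By a Poisson tail bound and a union bound, with probability tending to one each grid interval contains at most $2d/\log d$ updates. Every visited state is then within squared distance $8R^2d/\log d=o(d)$ of $\mathcal E$. Distance to a subspace is a convex function, so the same holds for every convex combination of visited states. The triangle inequality completes the proof. ∎
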